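# Mechanism Design without Money for Identical Agents Who Collude

Claude

*Autonomous unpublished manuscript*

## Abstract

Truthful and fair allocation of indivisible goods without money faces strong impossibility results. One way around them, studied by Padala and Gujar, is to assume that the agents share one valuation, unknown to the mechanism, and to require that no single agent gains by misreporting it. We ask how much fairness survives when several agents can misreport together to raise their total utility.

We consider deterministic mechanisms that allocate all the goods among $n$ agents with identical additive valuations. Against coalitions of fewer than $n/2$ agents, the maximin share (MMS) and EFX are attainable together. Once coalitions of $\lceil n/2\rceil$ agents can form, the best fraction of MMS that can be guaranteed for every number of goods is $3/4+\Theta(1/n)$. The upper bound uses $2n$ goods and applies to every division rule whose utilities are monotone in the values of the goods. The lower bound comes from a polynomial-time mechanism that is EFX for identical reports and in which misreports never hurt a truthful agent. For identical submodular valuations, this last property is incompatible even with EF1.

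## 1 Introduction

Heirs dividing an estate, or partners closing a business, often agree on what each item is worth. The software they use does not know these values and has to ask for them. People in such a group also know each other, so they can coordinate their answers. A participant who answers honestly needs protection from a group of liars as much as from a single one.

We use the standard fairness notions for indivisible goods. Envy-free (EF) and proportional allocations need not exist. Their usual relaxations are EF1 [9, 16], EFX [10] and MMS [9]. When valuations are identical and known, some allocation is both EFX and MMS [19]. Any loss of fairness in this paper is therefore caused by incentives.

| Property | Coalitions of size less than $n/2$ | Coalitions of size up to $c$, where $c\ge n/2$ |
|---|---|---|
| EF or proportionality, whenever one exists | ✓ (Proposition 1) | ✗ (Theorem 1) |
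| MMS | ✓ (Proposition 1) | best fraction $\frac34+\Theta(\frac1n)$ (Theorems 2, 3) |
| EFX | ✓ (Proposition 1) | ✓ (Theorem 3) |
| EF1 | ✓ (RSD) | ✓ (RSD) |

*Table 1: Deterministic mechanisms with complete allocations, for $n\ge3$ agents with identical additive valuations and at least $2n$ goods.*

### 1.1 Fairness against Coalitions

For unrestricted additive valuations, a deterministic strategy-proof mechanism that allocates all goods to two agents cannot guarantee EF1 or a constant fraction of MMS [1]. Similar limits hold for more agents under non-bossiness and neutrality [4].

Padala and Gujar [18] consider identical valuations and *Nash strategy-proof* (NSP) mechanisms, in which truth-telling is a best response to truth-telling. Building on Bouveret and Lang [7], they show that round robin, which they call Repeated Serial Dictatorship (RSD), is NSP and EF1 for identical additive valuations. They leave open the other fairness notions and general identical valuations.

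For $n\ge3$, NSP alone is easy to satisfy, since the mechanism can follow the majority report. This is a standard device in implementation theory (see [17]). However, RSD has a property that majority voting lacks: no coalition of any size can raise its total utility. On the other hand, RSD is not EFX and may give an agent only $1/n$ of her MMS. This suggests our question: *how fair can a mechanism be if it resists coalitions as RSD does?*

**MMS under incentive constraints.** Without incentives, a $1-o(1)$ fraction of MMS is attainable as $n\to\infty$, even for different additive valuations [14, 15]. Instances without MMS allocations, such as the $20/21$ example of [13], therefore cannot give a constant loss for large $n$.

Babaioff and Frosh [3] bound truthful-in-expectation mechanisms by $9/10$ for $n\ge3$, also through a deviation from a unanimous profile. Their model is incomparable with ours. They allow lotteries and disposal, but they require fairness at non-unanimous profiles too.

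Closest in spirit are the feasible shares of Babaioff and Feige [2], which a truthful agent secures whatever the others report. Resisting all coalitions amounts to giving such guarantees to individual agents, with the extra condition that they add up to the value of all the goods.

We also use the greedy scheduling rule LPT (longest processing time first). Its ratio for the minimum load was determined in [11, 12]. Segal-Halevi [20] showed that its sorted load vector is monotone in the job sizes.

### 1.2 Our Contribution

All mechanisms below are deterministic and allocate every good. Put $k=\lceil n/2\rceil$.

1. Our main result is an impossibility for $n\ge3$ agents with identical additive valuations and at least $2n$ goods. A mechanism that resists coalitions of up to $k$ agents cannot guarantee more than $\frac{3k-1}{4k-2}$ of MMS. The bound holds for every monotone division rule. Hence LPT is asymptotically optimal among rules with a monotone load vector, regardless of running time.
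2. The bound is tight up to $O(1/n)$. For identical additive valuations, a polynomial-time mechanism resists all coalitions, is EFX, and gives $\frac{3n-1}{4n-2}$ of MMS. The coalition size $k$ is an exact threshold, since against smaller coalitions nothing is lost.
3. For general identical valuations, NSP is compatible with EFX and MMS together. Protecting each truthful agent from all the others is incompatible with EF1, already for submodular valuations and $n+1$ goods.

Table 1 collects the additive results. Its middle column includes NSP, and so completes the identical additive column of the table in [18].

## 2 Preliminaries

### 2.1 Notation

- The agents are $N=\{1,\dots,n\}$ with $n\ge2$, and the goods are $M=\{1,\dots,m\}$.
- A valuation $v:2^M\to\mathbb R_{\ge0}$ is monotone with $v(\emptyset)=0$. Unless stated otherwise it is additive, and we view it as a vector in $\mathbb R^m_{\ge0}$. Unit vectors are written $e_g$.
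- An allocation $A=(A_1,\dots,A_n)$ is a partition of $M$, with empty bundles allowed.
- A mechanism $\mathbb M$ maps each profile of reports, equal or not, to an allocation. Agent $i$ receives $\mathbb M_i$.
- Agent $i$'s utility when everyone has and reports $v$ is $\gamma_i(v)=v(\mathbb M_i(v,\dots,v))$. We write $\gamma_S=\sum_{i\in S}\gamma_i$.

### 2.2 Important Definitions

**Definition 1.** Let all agents have valuation $v$, and let $\mu(v)=\max_A\min_i v(A_i)$. An allocation $A$ is

- *EF* if $v(A_i)\ge v(A_j)$ for all $i,j$;
- *proportional* if $v(A_i)\ge v(M)/n$ for all $i$;
- *EF1* if for all $i,j$ with $A_j\neq\emptyset$, some $g\in A_j$ has $v(A_i)\ge v(A_j\setminus\{g\})$;
- *EFX* if that inequality holds for all $i,j$ and all $g\in A_j$;
- *$\rho$-MMS* if $v(A_i)\ge\rho\,\mu(v)$ for all $i$, and *MMS* if this holds with $\rho=1$.

A mechanism has one of these properties if $\mathbb M(v,\dots,v)$ has it for every $v$. No fairness is required when the reports differ.

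For identical additive valuations, EF and proportionality both say that all bundles have equal value. If such an allocation exists, every MMS allocation is one.

**Example.** Take three agents and goods worth $5,5,4,4,3,3,3,3$, so that $\mu=10$. In RSD the agents take turns picking a best remaining good. They obtain $12$, $11$ and $7$, which is not EFX. With $n-1$ goods worth $n$ and $n$ goods worth $1$, the last of $n$ agents obtains $1$ although $\mu=n$.

### 2.3 Nash Strategy-Proof Mechanisms

**Definition 2 ($c$-NSP).** A mechanism is *$c$-NSP* if, for every $v$, every $C\subseteq N$ with $|C|\le c$, and all reports $v'_C$,
$$\sum_{i\in C}v\big(\mathbb M_i(v'_C,v_{-C})\big)\le\gamma_C(v).$$
Here every agent outside $C$ reports $v$. The case $c=1$ is NSP.

For additive $v$ the utilities always sum to $v(M)$. The definition then says that the truthful agents, taken together, lose nothing.

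**Definition 3 (Safe).** A mechanism is *safe* if $v_i(\mathbb M_i(v_1,\dots,v_n))\ge\gamma_i(v_i)$ for every profile and every $i$.

**Observation 1.** For additive valuations, a mechanism is safe if and only if it is $c$-NSP for every $c$.

Indeed, in a safe mechanism no agent outside $C$ loses, so $C$ does not gain. Conversely, apply Definition 2 with $v=v_i$ and $C=N\setminus\{i\}$.

RSD is safe. A truthful agent who picks at turn $t$ gets at least her $t$-th highest value, with equality when all reports agree.

Our question is of interest only for deterministic and complete mechanisms. A mechanism with disposal could discard everything when reports differ. A randomized one could assign the bundles uniformly at random, making expected utilities independent of the reports.

## 3 Impossibilities for Large Coalitions

In this section valuations are additive, $n\ge3$ and $k=\lceil n/2\rceil$. A *rule* is a map $\gamma:\mathbb R^m_{\ge0}\to\mathbb R^n$ such that, for every $v$, some allocation $A$ *realizes* $\gamma(v)$, meaning $\gamma_i(v)=v(A_i)$ for all $i$. A rule is *monotone* if $v\le w$ implies $\gamma(v)\le\gamma(w)$, coordinatewise.

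The theorems of this section concern $m\ge2n$. It suffices to prove them for $m=2n$, because we can restrict a rule to valuations that vanish on the other goods.

### 3.1 Monotonicity

**Lemma 1.** A rule is monotone if and only if it is continuous. The rule of a $k$-NSP mechanism has both properties.

*Proof.* Let $\gamma$ be monotone and let $u=\max(v,w)$ coordinatewise. The numbers $\gamma_i(u)-\gamma_i(v)$ are nonnegative and sum to $u(M)-v(M)\le\|v-w\|_1$. The same holds with $w$ in place of $v$. Hence $|\gamma_i(v)-\gamma_i(w)|\le\|v-w\|_1$.

Let $\gamma$ be continuous and $v\le w$. At each point of the segment from $v$ to $w$, the function $\gamma_i$ equals one of finitely many nondecreasing affine functions. By continuity, it follows a single one of them between consecutive crossing points. So it is nondecreasing on the segment.

Now let $\mathbb M$ be $k$-NSP, and fix valuations $v,w$ and a set $S$ of $k$ agents. Let $S$ report $w$ and the others report $v$. Let $X$ be the set of goods that $S$ receives. We read this profile in two ways.

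- If the true valuation is $v$, then $S$ is misreporting, so $v(X)\le\gamma_S(v)$.
- If it is $w$, then $N\setminus S$ is misreporting. This coalition has at most $k$ members, so $w(M\setminus X)\le w(M)-\gamma_S(w)$.

Therefore
$$\gamma_S(w)-\gamma_S(v)\le w(X)-v(X)\le\|w-v\|_1 .$$
Exchanging $v$ and $w$ shows that $\gamma_S$ is continuous.

Since $1\le k\le n-1$, each $\gamma_i-\gamma_j$ is a difference of two such functions $\gamma_S$. Thus $n\gamma_i(v)=v(M)+\sum_j(\gamma_i(v)-\gamma_j(v))$ is continuous too. ∎

**Lemma 2.** Let $\gamma$ be monotone, let $v$ be integer-valued and let $g\in M$. There are an agent $i$ and a set $B\subseteq M\setminus\{g\}$ with
$$\gamma(v+e_g)=\gamma(v)+e_i\qquad\text{and}\qquad\gamma_i(v)=v(g)+v(B).$$

*Proof.* Let $A$ realize $\gamma(v+e_g/2)$, with $g\in A_i$, and put $z=(v(A_1),\dots,v(A_n))$. By monotonicity,
$$\gamma(v)\le z+e_i/2\le\gamma(v+e_g).$$
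The two outer vectors and $z$ are integral, so $\gamma(v)\le z$ and $z+e_i\le\gamma(v+e_g)$. In each inequality both sides have the same coordinate sum, so both are equalities. Take $B=A_i\setminus\{g\}$. ∎

### 3.2 EF and Proportionality

Table 2 defines two valuations on $2n$ goods. We number the goods in nonincreasing order of $v^0$.

| Goods | Value in $v^0$ | Value in $v^1$ |
|---|---|---|
| two goods for each $x=k,\dots,2k-1$ | $x$ | $x$ |
| $k-1$ further goods | $k$ | $k$ |
| $k-1$ growing goods | $2k-1$ | $4k-2$ |
| one more growing good, if $n$ is even | $3k-1$ | $4k-2$ |
| one worthless good, if $n$ is even | $0$ | $0$ |

*Table 2: The counterexample. Its first two rows are the classical worst case for LPT on $k$ machines [11, 12].*

Under $v^0$ the goods form $n$ pairs of value $3k-1$. These are $(x,\,3k-1-x)$ for $x=k,\dots,2k-1$, then $k-1$ pairs $(2k-1,\,k)$, and $(3k-1,\,0)$ if $n$ is even.

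Under $v^1$ they form $n$ bundles of value $4k-2$. Each of the $n-k$ growing goods is a bundle. The others are the pair $(2k-1,\,2k-1)$ and the triples $(k,\,x,\,3k-2-x)$ for $x=k,\dots,2k-2$. The worthless good can go anywhere. In particular, $\mu(v^1)=4k-2$.

**Example.** For $n=3$ we have $v^0=(3,3,3,2,2,2)$ and $v^1=(6,3,3,2,2,2)$.

**Lemma 3.** If a monotone rule gives every agent $3k-1$ at $v^0$, then it gives some agent $3k-1$ at $v^1$.

*Proof.* Move from $v^0$ to $v^1$ by raising the growing goods one unit at a time. Call an agent *poor* while her utility is $3k-1$. Initially all agents are poor. By Lemma 2, each step changes the utility of exactly one agent.

Suppose that a poor agent gains when a good rises from $x$ to $x+1$. Lemma 2 gives $x+v(B)=3k-1$ for some set $B$, where $v$ is the current valuation. Every good of positive value is worth at least $k$, so $v(B)=0$ or $v(B)\ge k$. Since $x\ge2k-1$, this forces
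$$x\in\{2k-1,\;3k-1\}.$$

So each of the $k-1$ goods that grow from $2k-1$ helps at most two poor agents. The good that grows from $3k-1$, if present, helps at most one. The total is at most $2k-2$ when $n=2k-1$, and at most $2k-1$ when $n=2k$. In both cases some agent stays poor. ∎

**Theorem 1.** For additive valuations with $n\ge3$ and $m\ge2n$, no $\lceil n/2\rceil$-NSP mechanism returns an EF (equivalently, proportional) allocation at every unanimous profile that admits one.

*Proof.* Its rule would give everyone $3k-1$ at $v^0$ and everyone $4k-2$ at $v^1$. As $k\ge2$, this contradicts Lemmas 1 and 3. ∎

### 3.3 MMS

An approximate rule might try to escape Lemma 3 by dividing $v^0$ unequally. The next lemma rules this out. Any ratio above $3/4$ forces a monotone rule to be exactly fair on such instances.

**Lemma 4.** Let $m=2n$ and $\rho>3/4$. Let $\gamma$ be a monotone rule with $\gamma_i(u)\ge\rho\,\mu(u)$ for all $i$ and $u$. If $v(1)\ge\dots\ge v(2n)\ge0$ and $v(j)+v(2n+1-j)=s$ for all $j$, then $\gamma(v)=(s,\dots,s)$.

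*Proof.* By Lemma 1, $\gamma$ is continuous. A *tie* is a hyperplane $\{u:u(P)=u(Q)\}$, where $P$ and $Q$ are disjoint nonempty sets of goods. The hyperplane determines the unordered pair $\{P,Q\}$. Call a strictly positive valuation *generic* if it lies on no tie. At a generic valuation, distinct sets have distinct values, so exactly one allocation realizes $\gamma$.

Choose a generic $u^*$ with $1.1>u^*(1)>\dots>u^*(2n)>1$. Then $\rho\,\mu(u^*)>1.5$, so every agent gets at least two goods. The bundles at $u^*$ therefore form a partition $\Pi$ of $M$ into pairs. Define
$$R=\{u:\ u(1)>\dots>u(2n)>0,\ \ u(1)<u(B)\text{ for all }B\in\Pi\}.$$
This set is open and convex, and it contains $u^*$. Its closure $\overline R$ is given by the corresponding weak inequalities.

**(i) On $\overline R$, the vector $\gamma(u)$ is a permutation of $(u(B))_{B\in\Pi}$.**

By continuity, it suffices to prove this on a dense subset of $R$. Two distinct ties intersect in a subspace $W$ of codimension two. The segment from $u^*$ to $u$ can meet $W$ only if $u$ lies in the hyperplane spanned by $W$ and $u^*$. So, after discarding finitely many hyperplanes, we may assume that $u\in R$ is generic and that each point of the segment lies on at most one tie. The segment stays in $R$ and meets each tie at most once.

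Between ties, the realizing allocation is constant by continuity. Consider a point $y$ where the segment crosses the tie of $P$ and $Q$. Let $A$ and $A'$ be the allocations just before and just after $y$. Assume inductively that the bundles of $A$ are those of $\Pi$.

Both allocations realize $\gamma(y)$. If $A_i\ne A'_i$, then $A_i\setminus A'_i$ and $A'_i\setminus A_i$ have the same $y$-value. Both are nonempty because $y$ is positive, so they are $P$ and $Q$ in some order. Hence either $A'=A$, or two agents exchange $P$ and $Q$ and nobody else is affected.

In the second case, $P$ and $Q$ are subsets of two different pairs of $\Pi$. Since $y\in R$, no good has the same value as another good or as a pair of $\Pi$. So $P$ and $Q$ are both whole pairs. In either case the bundles of $A'$ are again those of $\Pi$. This proves (i).

**(ii) $\Pi$ consists of the pairs $\{j,\,2n+1-j\}$.**

Suppose not. The sum $a+b$ averages $2n+1$ over the pairs $\{a,b\}\in\Pi$, so some pair with $a<b$ has $a+b\ge2n+2$. Put $p=2n+1-b$. Then $1\le p<a<b$. For $t\in[0,1]$ define
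$$u_t(j)=\begin{cases}2+t,& j\le p,\\ 2,& p<j<b,\\ 2-t,& j\ge b.\end{cases}$$
There are $p$ goods of the first kind and $p$ of the last, so $\mu(u_t)=4$.

- If some pair of $\Pi$ lies inside $\{b,\dots,2n\}$, take $t=1/2$. That pair is worth $3$, and no pair is worth less.
- Otherwise take $t=1$. The pair $\{a,b\}$ is worth $3$, and no pair of $\Pi$ is worth less.

In both cases every good is worth at most $3$, so $u_t\in\overline R$. By (i), some agent gets $3<\rho\,\mu(u_t)$, a contradiction. This proves (ii).

For the valuation $v$ in the statement, every pair of $\Pi$ is worth $s\ge v(1)$. So $v\in\overline R$, and (i) gives $\gamma(v)=(s,\dots,s)$. ∎

**Theorem 2.** Let $n\ge3$, $m\ge2n$ and $k=\lceil n/2\rceil$. If a monotone rule gives every agent at least $\rho\,\mu(v)$ for every additive $v$, then
$$\rho\le\frac{3k-1}{4k-2}.$$
In particular, this bound holds for every $k$-NSP and $\rho$-MMS mechanism for additive valuations.

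*Proof.* Suppose that $\rho$ is larger, so that $\rho>3/4$. The goods of $v^0$ form pairs of value $3k-1$. Hence their sorted values satisfy $v^0(j)+v^0(2n+1-j)=3k-1$. By Lemma 4, every agent gets $3k-1$ at $v^0$.

By Lemma 3, some agent still gets $3k-1$ at $v^1$. Since $\mu(v^1)=4k-2$, this is a contradiction. The statement about mechanisms follows from Lemma 1. ∎

The sorted load vector of any partitioning algorithm is itself a rule. Theorem 2 therefore covers every algorithm whose sorted load vector is monotone, as that of LPT is [20].

## 4 Identical Additive Valuations

### 4.1 Small Coalitions

The following simple result does not need additivity.

**Proposition 1.** For general monotone valuations, there is an EFX and MMS mechanism that is $c$-NSP for every $c<n/2$. For $n=2$, there is an EFX and MMS mechanism that is NSP.

*Proof.* For identical monotone valuations, the leximin++ allocation $F(v)$ maximizes the minimum utility and is EFX [19]. If more than $n/2$ agents report the same $v$, output $F(v)$. Otherwise output any allocation. Fewer than $n/2$ agents cannot change the truthful outcome.

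For $n=2$, use cut and choose. Agent 1 receives the bundle of $F(v_2)$ that $v_1$ prefers, and agent 2 receives the other. Agent 1 cannot influence the cut. Agent 2 gets $\mu(v)$ when truthful, and after any misreport she gets the worse bundle of some partition. ∎

### 4.2 Arbitrary Coalitions

LPT takes the goods in nonincreasing order of value and adds each to a least valuable bundle. We need only its load vectors. Let $v^{(1)}\ge\dots\ge v^{(m)}$ be the sorted values of $v$. Put $L^0(v)=0\in\mathbb R^n$, and for $t=1,\dots,m$ define
$$Y^t(v)=L^{t-1}(v)+v^{(t)}e_n,\qquad L^t(v)=Y^t(v)\text{ sorted in nonincreasing order}.$$
Csirik, Kellerer and Woeginger [11] proved that, for every additive $v$,
$$L^m_n(v)\ge\frac{3n-1}{4n-2}\,\mu(v).\tag{1}$$

We want to guarantee agent $i$ the load $L^m_i(v_i)$ computed from her own report. Different reports produce different runs of LPT. We reconcile them by undoing each sorting step with a serial dictatorship over the $n$ coordinates, which we call *seats*. The last phase is the picking-sequence reduction of Bouveret and Lemaître [8]; see also [5].

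> **Algorithm 1: Backward Serial Dictatorship (BSD)**
>
> **Input:** additive reports $v_1,\dots,v_n$. **Output:** an allocation.
>
> 1. Compute $Y^t(v_i)$ for all $i$ and $t$. Give agent $i$ the seat $p_m(i)=i$.
> 2. For $t=m,m-1,\dots,1$:
>    - Vacate all seats. In increasing order of $p_t(i)$, each agent $i$ takes a free seat $q$ that maximizes $Y^t_q(v_i)$. Call this seat $p_{t-1}(i)$.
>    - Let $\tau(t)$ be the agent who takes seat $n$.
> 3. For $t=1,\dots,m$, agent $\tau(t)$ takes her most valuable remaining good.
>
> Ties are broken by index.

**Theorem 3.** For additive valuations and all $n$ and $m$, BSD runs in polynomial time and is safe, hence $c$-NSP for every $c$. When the reports are identical, its allocation is EFX and $\frac{3n-1}{4n-2}$-MMS.

*Proof.* After the reports are sorted, the algorithm uses $O(mn^2)$ operations. Let $A$ be its output.

In round $t$ of step 2, exactly $p_t(i)-1$ agents choose before agent $i$. The coordinate of $Y^t(v_i)$ that she takes is therefore at least its $p_t(i)$-th largest coordinate. That is,
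$$L^t_{p_t(i)}(v_i)\le L^{t-1}_{p_{t-1}(i)}(v_i)+v_i^{(t)}\cdot\mathbf 1[\tau(t)=i].\tag{2}$$
If she picks at turn $t$ of step 3, her good is worth at least $v_i^{(t)}$. Summing (2) over $t$ gives
$$v_i(A_i)\ge\sum_{t:\,\tau(t)=i}v_i^{(t)}\ge L^m_i(v_i).\tag{3}$$

Now let all reports equal $v$. For fixed $t$, the two sides of (2) have the same sum over $i$, so (2) is always an equality. Moreover, the good picked at turn $t$ is worth exactly $v^{(t)}$. Hence agent $i$ holds value $L^t_{p_t(i)}(v)$ after $t$ turns. In particular, $\gamma_i(v)=L^m_i(v)$.

- **Safe.** This is now exactly (3).
- **MMS fraction.** Every agent gets at least $L^m_n(v)$, so (1) applies.
- **EFX.** We use the usual argument for LPT [6]. Let $t$ be the last turn of agent $j$. Her goods are each worth at least $v^{(t)}$, and before that turn she held $L^{t-1}_n(v)$. So for every $g\in A_j$ and every agent $i$,
$$v(A_j\setminus\{g\})\le L^{t-1}_n(v)\le L^{t-1}_{p_{t-1}(i)}(v)\le v(A_i).\qquad∎$$

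**Corollary 1.** Let $n\ge3$. Let $\rho^*(n,c)$ be the supremum of all $\rho$ such that, for every $m$, a $c$-NSP and $\rho$-MMS mechanism exists for additive valuations. Then $\rho^*(n,c)=1$ for $c<n/2$, and for $c\ge n/2$,
$$\frac34+\frac1{8n-4}\;\le\;\rho^*(n,c)\;\le\;\frac34+\frac1{8\lceil n/2\rceil-4}.$$

*Proof.* Combine Proposition 1 with Theorems 2 and 3, using $\frac{3r-1}{4r-2}=\frac34+\frac1{8r-4}$. ∎

## 5 General Identical Valuations

Proposition 1 settles NSP with EFX and MMS for general identical valuations. Safety does not extend in the same way. Without additivity, Observation 1 no longer applies, so the next result concerns safety only.

**Theorem 4.** For every $n\ge2$ and $m=n+1$, no mechanism for monotone submodular valuations is both safe and EF1.

*Proof.* For an ordering $\sigma=(\sigma_1,\dots,\sigma_m)$ of the goods, define
$$v_\sigma(S)=\sqrt{|S|}+\varepsilon\, b_\sigma(S).$$
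Here $b_\sigma(\{\sigma_j\})=b_\sigma(\{\sigma_j,\sigma_m\})=m-j$ for $j<m$, and $b_\sigma$ vanishes on all other sets. For small $\varepsilon>0$, these valuations are submodular and rank larger sets strictly higher. Suppose that a mechanism is safe and EF1 on them.

When everyone reports $v_\sigma$, EF1 forbids empty bundles. So one agent $p(\sigma)$ gets a pair, and the others get one good each. The pair contains $\sigma_m$, since otherwise the holder of $\{\sigma_m\}$ would strictly prefer each of its goods.

By safety, an agent who reports $v_\sigma$ always gets at least as many goods as at the unanimous profile. If $p(\sigma)\ne p(\pi)$ for two orderings, we could form a profile in which two agents need two goods each and the others need one. There are too few goods for this. So $p(\sigma)$ is a fixed agent $p$. At every profile of these valuations, $p$ gets a pair and the others get single goods. Two cases remain.

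- **For some $\sigma$, the unanimous pair is not $\{\sigma_1,\sigma_m\}$.** Then some $i\ne p$ holds $\{\sigma_1\}$ at that profile. Let $p$ report $v_\pi$ with $\pi_m=\sigma_1$, and let the others report $v_\sigma$. Safety requires that $i$ gets $\sigma_1$. It also requires that $p$ gets a pair containing $\pi_m=\sigma_1$.
- **For every $\sigma$, the unanimous pair is $\{\sigma_1,\sigma_m\}$.** Fix $\sigma$, and let $i\ne p$ be the holder of $\{\sigma_2\}$. Let $p$ report $v_\pi$ with $\{\pi_1,\pi_m\}=\{\sigma_1,\sigma_2\}$, and let the others report $v_\sigma$. Safety requires that $p$ gets her unique best pair $\{\sigma_1,\sigma_2\}$. It also requires that $i$ gets one of these two goods.

Both cases are contradictory. ∎

## 6 Future Work and Conclusion

For deterministic and complete mechanisms with identical additive valuations, collusion costs no fairness until half of the agents can collude. From that size on, the optimal MMS fraction tends to $3/4$, and resisting all larger coalitions costs at most a further $O(1/n)$. EFX remains attainable throughout.

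We have not determined the exact fraction for fixed $n$. For three agents it lies between $4/5$ and $5/6$. We also do not know whether every monotone rule is the rule of a safe mechanism. Finally, our coalitions maximize total utility. It would be interesting to know what is attainable if they misreport only when they can redivide their goods so that every member gains.
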